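# Strongly Faithful Polyhedral Embeddings of $\mathcal{ELH}$ Ontologies for Inclusions with Few Branches and Unbounded Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ontology embedding is strongly faithful if the axioms true in it are exactly those entailed by the ontology. Lacerda, Ozaki and Guimarães obtained such embeddings with convex regions for normalized $\mathcal{ELH}$, in cubic dimension and for the finitely many axioms in normal form. We prove that, for every $k\ge1$, every satisfiable $\mathcal{ELH}$ ontology $\mathcal O$ has a polyhedral model of dimension $3k+O(|\mathcal O|)$ with a much wider guarantee. Over the signature of $\mathcal O$, it is strongly faithful for all instance queries, all role inclusions, and all concept inclusions in which one side has at most $k$ branches. The role depth is unbounded and the other side is arbitrary. The regions are computed, as projections of linear systems, in time polynomial in $|\mathcal O|+k$. With arbitrary convex regions, $k+O(|\mathcal O|)$ dimensions suffice, even if $k$ bounds only the width of one side. In the worst case, the dimension must be at least $k$ and at least linear in $|\mathcal O|$. In particular, some restriction on the inclusions is unavoidable in finite dimension.

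## 1 Introduction

Knowledge graph embeddings represent individuals as vectors, so that missing facts can be predicted from geometry. Ontology embeddings also account for conceptual knowledge. They typically map concepts and roles to convex regions and read an inclusion axiom as a containment between regions.

Such an embedding gives a truth value to every axiom, including axioms far more complex than those in the ontology. It is *strongly faithful* [12] if these truth values agree with entailment. Lacerda, Ozaki and Guimarães [10] proved that every normalized $\mathcal{ELH}$ ontology has a convex model that is strongly faithful for role inclusions and for concept inclusions and instance queries in normal form. Its dimension is $|N_I(\mathcal O)|+|N_C(\mathcal O)|+|N_R(\mathcal O)|\cdot|\Delta|$, where $\Delta$ is the domain of a finite canonical model. This is cubic in the worst case.

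The guarantee does not reach nested concepts. For the ontology $\{A(a),r(a,b),B(b)\}$, their model has no $r$-path of length two. It therefore satisfies $\exists r.\exists r.A\sqsubseteq B$, which is not entailed. A larger finite canonical model only postpones the problem, because in any finite interpretation two of the concepts $\exists r.A,\ \exists r.\exists r.A,\dots$ coincide. We ask whether a finitely described convex model can be faithful at all depths at once.

**Contribution.** We show that it can, provided that one side of each tested inclusion has boundedly many branches, that is, leaves in its tree of existential restrictions. Let $\mathcal O$ be a satisfiable $\mathcal{ELH}$ ontology, not necessarily normalized, and consider axioms over its signature.

- There is a polyhedral model of dimension $3k+O(|\mathcal O|)$ that is strongly faithful for all instance queries, all role inclusions, and all concept inclusions with at most $k$ branches on one side. It is computable in time polynomial in $|\mathcal O|+k$ (Theorem 18).
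- With arbitrary convex regions, dimension $k+O(|\mathcal O|)$ suffices, and it is enough that one side has width at most $k$ (Theorem 19).
- The dimension $O(|\mathcal O|+k)$ is optimal in the worst case, and so is the coefficient of $k$ in the second result. Some ontologies have no finite-dimensional convex model that is faithful for all inclusions (Section 4).

Already $k=1$ strengthens the main theorem of [10]. It removes normalization, covers infinitely many inclusions, and lowers the dimension from cubic to linear. Section 6 treats model checking. Omitted proofs are in the appendix.

## 2 Ontology Embeddings

Implemented methods for the $\mathcal{EL}$ family represent concepts by balls [9] or boxes [13, 14]. Their guarantees mainly concern soundness. Bourgaux et al. [5] compare soundness, completeness and faithfulness across methods.

Convex geometric models were introduced by Gutiérrez-Basulto and Schockaert [6], who embed finite models using one coordinate per element. Faithfulness is due to Özçep, Leemhuis and Wolter [12], whose cone models treat propositional $\mathcal{ALC}$ and concepts of bounded rank. More recently, BoxLitE [11] achieved strong faithfulness for DL-Lite$^{\mathcal H}$, again through a finite canonical model. Like the convex result of [10], the guarantees of [11, 12] concern finitely many inclusions per signature, up to equivalence. The paper [10] also treats arbitrary concepts, but with non-convex regions.

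We reuse several ideas. Our base elements form the usual canonical model for $\mathcal{EL}$ [1], and we take convex hulls with coordinates for elements and concepts as in [6, 10]. Helly's theorem has been used before to bound the dimension of embeddings from below [5, 6]. Here we apply it to the set of successors of a point. The polytope of Lemma 16 is inspired by iterated piecewise linear approximations of the circle [4] and the parabola [3, 15]. We use it to read arbitrarily long words with fixed linear constraints, and obtain an exact logical guarantee.

## 3 Basic Notions

### 3.1 The Description Logic $\mathcal{ELH}$

As in [10], concepts are given by $C,D::=\top\mid\bot\mid A\mid C\sqcap D\mid\exists r.C$, where $A$ is a concept name and $r$ a role name. An *ontology* $\mathcal O=\mathcal T\cup\mathcal A$ consists of a finite TBox $\mathcal T$ of *concept inclusions* (CIs) $C\sqsubseteq D$ and *role inclusions* (RIs) $r\sqsubseteq s$, and a finite ABox $\mathcal A$ of assertions $A(a)$ and $r(a,b)$. Its size $|\mathcal O|$ is its number of symbols. *Instance queries* (IQs) have the form $C(a)$ or $r(a,b)$. The CIs in *normal form* are $A_1\sqcap A_2\sqsubseteq B$, $\exists r.A\sqsubseteq B$ and $A\sqsubseteq\exists r.B$.

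The semantics is standard. We allow uncountable domains, which does not affect entailment. Entailment of CIs and IQs is decidable in polynomial time [1]. A concept $C$ is *satisfiable* if $\mathcal T\not\models C\sqsubseteq\bot$. We write $\sqsubseteq^*$ for the reflexive and transitive closure of the RIs in $\mathcal T$.

Flattening the outer conjunctions of a concept gives its *top-level conjuncts*. The *tree* of $C$ has a root labelled $C$. A node labelled $C'$ has one *$r$-child* labelled $C''$ for each occurrence of a top-level conjunct $\exists r.C''$ in $C'$. We write $C_n$ for the label of node $n$. The number of *branches* $\mathrm{br}(C)$ is the number of leaves of this tree. The *width* $\mathrm{wd}(C)$ is the largest number of nodes at one depth. Thus $\mathrm{wd}(C)\le\mathrm{br}(C)$.

### 3.2 Geometric models

Throughout, $\Sigma$ is a finite signature containing that of $\mathcal O$. Its concept, role and individual names are $\Sigma_C$, $\Sigma_R$ and $\Sigma_I$. We write $\oplus$ for concatenation of vectors.

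**Definition 1 (Geometric interpretation).** An $m$-dimensional *geometric interpretation* $\eta$ is an interpretation with domain $\mathbb R^m$. We regard $\eta(r)$ as a subset of $\mathbb R^{2m}$. In particular, $\eta(\top)=\mathbb R^m$ and
$$\eta(\exists r.C)=\{x\mid x\oplus y\in\eta(r)\text{ for some }y\in\eta(C)\}.$$
It is *convex* (*polyhedral*) if all regions $\eta(A)$ and $\eta(r)$ are convex (closed convex polyhedra). A *linear description* of $\eta$ lists rational vectors for the individuals and gives each region as a coordinate projection of the solution set of a finite system of rational linear inequalities.

In [10], any linear bijection may replace $\oplus$. Applying it to the role regions preserves convexity and truth, so our dimension bounds hold for every such choice.

**Definition 2 (Strong faithfulness).** A model $\eta$ of $\mathcal O$ is *strongly faithful for* a set of axioms if $\eta\models\alpha$ implies $\mathcal O\models\alpha$ for each $\alpha$ in the set. The set $\mathcal B_k$ consists of all IQs and RIs over $\Sigma$ and all CIs $C\sqsubseteq D$ over $\Sigma$ with $\min(\mathrm{br}(C),\mathrm{br}(D))\le k$. The set $\mathcal W_k\supseteq\mathcal B_k$ is defined in the same way with $\mathrm{wd}$ in place of $\mathrm{br}$.

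The converse implication holds for all axioms, since $\eta$ is a model.

**Example 3.** The concept $A\sqcap\exists r.(B\sqcap\exists s.(A\sqcap\exists r.B))$ has one branch. Every CI with this concept on either side is in $\mathcal B_1$, as is every CI in normal form. The concept $\exists r.A\sqcap\exists r.(\exists s.A\sqcap\exists s.B)$ has three branches and width two.

## 4 Limits of Strong Faithfulness

We first determine what convexity rules out. Helly's theorem [7] states that a finite family of more than $m$ convex subsets of $\mathbb R^m$ has a common point whenever any $m+1$ of its members do.

**Lemma 4.** *Let $\eta$ be convex of dimension $m<k$, and suppose $\eta(C_1\sqcap\dots\sqcap C_k)\ne\emptyset$. Then $\eta$ satisfies*
$$\mathop{\sqcap}_{i\le k}\exists r.\Big(\mathop{\sqcap}_{j\ne i}C_j\Big)\ \sqsubseteq\ \exists r.(C_1\sqcap\dots\sqcap C_k).\tag{1}$$

*Proof.* Intersections and projections preserve convexity, so each $\eta(C_j)$ is convex. Let $x$ belong to the left side, and put $Y=\{y\mid x\oplus y\in\eta(r)\}$. Any $k$ of the convex sets $Y,\eta(C_1),\dots,\eta(C_k)$ meet. As $k\ge m+1$, all of them meet. ∎

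**Theorem 5.**

1. *Let $\mathcal O$ be satisfiable, and let $\Sigma$ contain a concept name $A$ and a role name $r$ that do not occur in $\mathcal T$. Every convex model of $\mathcal O$ that is strongly faithful for $\mathcal B_k$ has dimension at least $k$.*
2. *For each $n\ge2$ there is a normalized TBox of size $O(n)$, without $\top$ and $\bot$, such that every convex model of it that is strongly faithful for CIs in normal form has dimension at least $n$.*

*Proof.* (1) A CI over $\{A,r\}$ that fails in a finite interpretation $\mathcal J$ is not entailed by $\mathcal O$. To see this, take a model of $\mathcal O$ and add one disjoint copy of it for each element of $\mathcal J$. Choose an element in each added copy, and reinterpret $A$ and $r$ on the added copies so that they form $\mathcal J$ on the chosen elements. The result is still a model of $\mathcal O$.

Let $C_j=\exists r.\cdots\exists r.A$, with $j$ restrictions. Both (1) and $C_1\sqcap\dots\sqcap C_k\sqsubseteq A$ are in $\mathcal B_k$. Each fails in the tree of its left side, viewed as an interpretation. A faithful model must falsify both, which Lemma 4 excludes in dimension below $k$.

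(2) Take $P_1\equiv A_1$ and all of the following axioms whose indices lie in $\{1,\dots,n\}$:
$$P_i\equiv P_{i-1}\sqcap A_i,\quad Q_i\sqsubseteq A_i,\quad Q_i\sqsubseteq Q_{i+1},\quad B_i\sqsubseteq P_{i-1},\quad B_i\sqsubseteq Q_{i+1},\quad X\sqsubseteq\exists r.B_i.$$
These amount to $O(n)$ CIs in normal form. Consider a model with elements $x,p,b_1,\dots,b_n$. The element $x$ is in $X$ and has $r$-successors $b_1,\dots,b_n$. The element $p$ is in all $A_j$ and $P_j$. The element $b_i$ is in $B_i$, in $A_j$ for $j\ne i$, in $P_j$ for $j<i$, and in $Q_j$ for $j>i$. Nothing else holds.

This model falsifies $P_n\sqsubseteq X$ and $X\sqsubseteq\exists r.P_n$, so a faithful $\eta$ does too. In particular, $\eta(A_1\sqcap\dots\sqcap A_n)=\eta(P_n)\neq\emptyset$. In dimension below $n$, Lemma 4 would then give $\eta\models X\sqsubseteq\exists r.P_n$. ∎

**Corollary 6.** *The ontology $\{A(a),r(a,a)\}$ has no finite-dimensional convex model that is strongly faithful for all CIs over its signature.*

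## 5 Strong Faithfulness on Convex Models

Fix a satisfiable $\mathcal O$ and $k\ge1$. We first describe a family of convex models of $\mathcal O$ that leaves room for extra elements. We then choose these elements so that they refute the non-entailed CIs.

Let $Z\notin\Sigma$ be a fresh concept name. From now on, concepts are over $\Sigma\cup\{Z\}$. Let $S$ consist of the subconcepts of $\mathcal T$ together with $\Sigma_C\cup\{Z,\top,\bot\}$.

A vector $u\in[0,1]^S$ describes an element, with $u[F]=0$ meaning that $F$ holds. Let $U$ be the polytope of those $u$ that satisfy $u[\top]=0$, $u[\bot]=1$, and
$$u[G]\le u[F]\ \text{ if }\mathcal T\models F\sqsubseteq G,\qquad u[F\sqcap G]\le u[F]+u[G]\ \text{ if }F\sqcap G\in S.$$
For $r\in\Sigma_R$, put
$$U_r=\{(u,u')\in U\times U\mid u[\exists s.F]\le u'[F]\text{ for all }\exists s.F\in S\text{ with }r\sqsubseteq^*s\}.$$
For satisfiable $C$, let $u_C[F]$ be $0$ if $\mathcal T\models C\sqsubseteq F$ and $1$ otherwise. For $a\in\Sigma_I$, let $u_a[F]$ be $0$ if $\mathcal O\models F(a)$ and $1$ otherwise. These vectors lie in $U$. All labels in the tree of a satisfiable $C$ are satisfiable, and
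$$(u_{C_n},u_{C_{n'}})\in U_r\quad\text{whenever }n'\text{ is an }r\text{-child of }n.\tag{2}$$

**Definition 7 (Frame).** A *frame* is a graph with edges labelled by role names, in which each element $e$ carries a vector $u_e\in U$. Its domain $\Delta$ has three disjoint parts:

- the set $\Delta_0$ of *base* elements: each $a\in\Sigma_I$, with vector $u_a$, and an element $c_F$ with vector $u_F$ for each satisfiable $F\in S$;
- the *free* elements: each $u\in U$, with vector $u$;
- any set of *extra* elements.

Its edges are:

- the *ABox edges* $a\xrightarrow{r}b$ for $r(a,b)\in\mathcal A$;
- the *witness edges* $e\xrightarrow{r}c_G$ for all $e\in\Delta$ and $\exists r.G\in S$ with $u_e[\exists r.G]=0$;
- the *free edges* $u\xrightarrow{r}u'$ for all $(u,u')\in U_r$;
- any set of *extra edges* $e\xrightarrow{r}e'$ with $e$ extra, $e'\notin\Delta_0$ and $(u_e,u_{e'})\in U_r$.

The frame defines an interpretation $\mathcal I$ on $\Delta$ by $a^{\mathcal I}=a$, $A^{\mathcal I}=\{e\mid u_e[A]=0\}$ and $s^{\mathcal I}=\{(e,e')\mid e\xrightarrow{r}e'\text{ for some }r\sqsubseteq^*s\}$.

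The target of a witness edge exists, since $u_e[\exists r.G]<u_e[\bot]$ forces $G$ to be satisfiable.

**Lemma 8.** *For every frame:*

1. *$F^{\mathcal I}=\{e\mid u_e[F]=0\}$ for all $F\in S$, and $\mathcal I\models\mathcal O$;*
2. *$a\in C^{\mathcal I}$ implies $\mathcal O\models C(a)$, and $c_F\in C^{\mathcal I}$ implies $\mathcal T\models F\sqsubseteq C$;*
3. *the free element $u_C$ is in $C^{\mathcal I}$ for every satisfiable $C$.*

**Definition 9 (Hull).** Let $\nu:\Delta\to\mathbb R^d$ be any map that vanishes on base and free elements. Put
$$\mu(e)=\mathbf 1_e\oplus u_e\oplus\nu(e),$$
where $\mathbf 1_e\in\mathbb R^{\Delta_0}$ is the unit vector of $e$ if $e\in\Delta_0$, and zero otherwise. We write $x[c]$ and $x[F]$ for the coordinates indexed by $c\in\Delta_0$ and $F\in S$. The *hull* $\theta$ is the interpretation with domain $K=\operatorname{conv}\mu(\Delta)$ and
$$\theta(a)=\mu(a),\quad\theta(A)=\operatorname{conv}\mu(A^{\mathcal I}),\quad\theta(r)=\operatorname{conv}\{\mu(e)\oplus\mu(e')\mid(e,e')\in r^{\mathcal I}\}.$$

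**Lemma 10.** *For every frame and every $\nu$:*

1. *$\mu(C^{\mathcal I})\subseteq\theta(C)$ for all $C$;*
2. *$\theta(F)=\{x\in K\mid x[F]=0\}$ for all $F\in S$, and $\theta\models\mathcal O$;*
3. *if $x\in\theta(C)$, $c\in\Delta_0$ and $x[c]>0$, then $c\in C^{\mathcal I}$;*
4. *every IQ true in $\theta$ is entailed by $\mathcal O$.*

The hull interprets $\top$ as $K$. In a geometric model, an axiom such as $\top\sqsubseteq\exists r.A$ must hold on the whole space. One more coordinate achieves this.

**Definition 11 (Extension).** Let $m=|\Delta_0|+|S|+d+1$. Call $C$ *trivial* if $\mathcal T\models\top\sqsubseteq C$. For $X\subseteq K$, put $X^\uparrow=\{\lambda(x\oplus1)\mid x\in X,\ \lambda\ge1\}$. The *extension* $\eta$ of $\theta$ is defined by $\eta(a)=\mu(a)\oplus1$, by $\eta(A)=\mathbb R^m$ if $A$ is trivial and $\eta(A)=\theta(A)^\uparrow$ otherwise, and by
$$\eta(r)=\{\lambda(x\oplus1\oplus y\oplus1)\mid x\oplus y\in\theta(r),\ \lambda\ge1\}+\Gamma_r.$$
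Here $\Gamma_r$ is the set of nonnegative combinations, including $0$, of the vectors $\varepsilon\oplus\mu(c)\oplus1$, where $\varepsilon$ is a standard unit vector of $\mathbb R^m$ or its negative and $(c_\top,c)\in r^{\mathcal I}$.

Since $\bot$ is unsatisfiable, $m\le|\Sigma_I|+2|S|+d$.

**Lemma 12.** *The extension $\eta$ is a convex model of $\mathcal O$. For $x\in K$ and every $C$, we have $x\oplus1\in\eta(C)$ iff $x\in\theta(C)$. Every CI or IQ false in $\theta$ is false in $\eta$.*

We now isolate what is needed to refute a CI. Call $C\sqsubseteq D$ *deep* if $\mathcal T\not\models C\sqsubseteq D$, but $\mathcal T\models C\sqsubseteq F$ for every top-level conjunct $F$ of $D$ that lies in $S$. For a non-root node $v$ of the tree of $D$, let $s_v$ be the role leading to $v$, and put $E_v=\exists s_v.D_v$. A pair $(r,F)\in\Sigma_R\times S$ is an *exit at $v$* if $r\not\sqsubseteq^*s_v$ or $\mathcal T\models D_v\sqsubseteq F$.

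**Definition 13 (Refutation).** For each deep CI $C\sqsubseteq D$, we fix a partial map $\pi$ from the tree of $C$ to the tree of $D$ such that
$$\mathcal T\not\models C_n\sqsubseteq E_{\pi(n)}.\tag{3}$$
Some top-level conjunct of $D$ does not follow from $C$. It lies outside $S$, so it is $E_{v_0}$ for a child $v_0$ of the root. Map the root $n_0$ of the tree of $C$ to $v_0$.

Suppose $\pi(n)=v$, and let $n'$ be an $r$-child of $n$. Call $n'$ *harmless* if $u_{C_{n'}}[F]=1$ for some exit $(r,F)$ at $v$. In that case, leave $\pi$ undefined on $n'$ and its descendants.

Otherwise $(r,\bot)$ is not an exit, so $r\sqsubseteq^*s_v$. By (3), some top-level conjunct of $D_v$ does not follow from $C_{n'}$. It lies outside $S$, as $n'$ is not harmless. Hence it is $E_{v'}$ for a child $v'$ of $v$, and we set $\pi(n')=v'$.

The image of $\pi$ is a tree $R$ with root $v_0$, the *refutation* of the CI. Its *level $i$* consists of the images of the nodes of depth $i$.

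**Lemma 14.** *If $\mathcal T\not\models C\sqsubseteq D$ and this CI is not deep, then every hull falsifies it. If it is deep, then $R$ has at most $\min(\mathrm{br}(C),\mathrm{br}(D))$ leaves and at most $\min(\mathrm{wd}(C),\mathrm{wd}(D))$ nodes on each level.*

Let $x\in\theta(E_v)$. Choose $y\in\theta(D_v)$ with $x\oplus y\in\theta(s_v)$. Write $x\oplus y$ as a convex combination, with positive coefficients, of vectors $\mu(e)\oplus\mu(e')$ for edges $e\xrightarrow{r}e'$ with $r\sqsubseteq^*s_v$. We call these edges *supporting*.

**Lemma 15.** *Every supporting edge $e\xrightarrow{r}e'$ satisfies:*

1. *$u_{e'}[F]=0$ for every exit $(r,F)$ at $v$;*
2. *if $e'=c_G$, then $\mathcal T\models\exists r.G\sqsubseteq E_v$.*

There are infinitely many refutations, and one polyhedral model must accommodate them all. We encode a refutation as a word and store the word as a point on the parabola $\gamma(t)=(t,t^2)$. Each role step reads one level of the refutation. Linear constraints cannot prevent misreading, but they can charge for it through the affine function
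$$V_t(q)=q[2]-2t\,q[1]+t^2\qquad(q\in\mathbb R^2),$$
which satisfies $V_t(\gamma(t'))=(t'-t)^2$.

Let $\mathsf{Tri}$ be the triangle with vertices $(0,0)$, $(\frac12,0)$ and $(1,1)$, and let $\rho=k+3$. For a bit $b$, put $a_b=b(\rho-1)$ and
$$g_b(t)=\frac{t+a_b}{\rho},\qquad G_b(q)=\Big(\frac{q[1]+a_b}{\rho},\ \frac{q[2]+2a_bq[1]+a_b^2}{\rho^2}\Big).$$
Then $G_b(\gamma(t))=\gamma(g_b(t))$. Define the polytope
$$\mathsf{Shift}=\operatorname{conv}\{(G_b(q),b,q)\mid b\in\{0,1\},\ q\in\mathsf{Tri}\}.$$
For $N\ge1$, let $\mathsf{Read}$ be the set of triples $(q_0,\beta,q_N)$, with $\beta\in[0,1]^N$, for which there are $q_1,\dots,q_{N-1}$ such that $(q_{j-1},\beta_j,q_j)\in\mathsf{Shift}$ for $1\le j\le N$. For a word $b\in\{0,1\}^N$, put $g_b=g_{b_1}\circ\dots\circ g_{b_N}$. This function maps $[0,1]$ into itself. Let $\Lambda=\rho^{2N}$.

**Lemma 16.** *Let $b\in\{0,1\}^N$ and $t\in[0,1]$. Then $(\gamma(g_b(t)),b,\gamma(t))\in\mathsf{Read}$. Moreover, every $(q,\beta,q')\in\mathsf{Read}$ satisfies $-\frac14\le V_t(q')\le1$ and*
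$$\Lambda\,V_{g_b(t)}(q)\ \ge\ V_t(q')+(k+2)\,\|\beta-b\|_1.\tag{4}$$

An *interval* is a nonempty set of consecutive numbers in $\{1,\dots,k\}$. We use one bit for each index
$$(L,\mathsf{on}),\qquad(L,\mathsf{go}),\qquad(L,F),\qquad(L,r,F),$$
where $L$ is an interval, $F\in S$ and $r\in\Sigma_R$. This fixes $N$, which is polynomial in $|\mathcal O|+|\Sigma|+k$.

**Definition 17 (Tape frame).** The extra elements of the *tape frame* are the tuples $e=(L,q,\beta,q',u)$ such that $L$ is an interval, $u\in U$, and
$$(q,\beta,q')\in\mathsf{Read},\qquad\beta[L,\mathsf{on}]=1,\qquad\beta[L,F]\le u[F]\ \text{ for all }F\in S.$$
The vector of $e$ is $u$. For $(u,u')\in U_r$, the element $e$ has:

- an *exit edge* labelled $r$ to the free element $u'$, if $\beta[L,r,F]=u'[F]=1$ for some $F\in S$;
- a *step edge* labelled $r$ to each extra element $(L',q',\beta',q'',u')$ with $L'\subseteq L$, if $\beta[L,\mathsf{go}]=1$.

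The vector $\nu(e)\in\mathbb R^{3k}$ has $k$ blocks. Block $\ell$ is $(1\oplus q)/|L|$ if $\ell\in L$, and zero otherwise.

The interval $L$ stands for the leaves below a node of a refutation. The word $\beta$ does not appear in $\nu(e)$, which keeps the dimension linear. We can now state the main result.

**Theorem 18.** *Let $\mathcal O$ be a satisfiable $\mathcal{ELH}$ ontology, $\Sigma$ a finite signature containing that of $\mathcal O$, and $k\ge1$. Then $\mathcal O$ has a polyhedral model that is strongly faithful for $\mathcal B_k$ and has dimension at most*
$$|\Sigma_I|+2|S|+3k.$$
*A linear description of it is computable in time polynomial in $|\mathcal O|+|\Sigma|+k$. If $\top$ does not occur in $\mathcal O$, the regions of all concept and role names can be taken bounded.*

If no finite description is required, a simpler frame covers more inclusions.

**Theorem 19.** *Under the same assumptions, $\mathcal O$ has a convex model that is strongly faithful for $\mathcal W_k$ and has dimension at most $|\Sigma_I|+2|S|+k+2$.*

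Together with Theorem 5(1), this determines how the dimension grows with $k$.

**Corollary 20.** *Fix $\mathcal O$ and $\Sigma$ as in Theorem 5(1). The least dimension of a convex model that is strongly faithful for $\mathcal B_k$, or for $\mathcal W_k$, is $k+O(1)$. For polyhedral models and $\mathcal B_k$, it lies between $k$ and $3k+O(1)$.*

**Remark 21 (Dependence on the ontology).** If $\Sigma$ is the signature of $\mathcal O$, both theorems give dimension $O(|\mathcal O|+k)$. This is optimal in the worst case. Adding a concept assertion and a role assertion with new names to the TBox of Theorem 5(2) yields an ontology of size $O(n)$ that needs $\max(n,k)$ dimensions.

## 6 Model Checking on Geometric Models

Membership in the regions of our polyhedral model can be tested efficiently for arbitrary concepts. Counterexamples to inclusions in $\mathcal B_k$ can also be found efficiently.

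**Theorem 22.** *For the model $\eta$ constructed for Theorem 18, the following tasks take time polynomial in $|\mathcal O|+|\Sigma|+k$ and the size of the input:*

1. *given a rational vector $x$ and any concept $C$ over $\Sigma$, decide whether $x\in\eta(C)$;*
2. *given a CI $C\sqsubseteq D$ in $\mathcal B_k$, decide whether it holds in $\eta$, and if not, compute a rational vector in $\eta(C)\setminus\eta(D)$.*

## 7 Conclusion and discussion

Role depth is no obstacle to strong faithfulness on convex models of $\mathcal{ELH}$. Once the number of branches on one side of an inclusion is bounded, a polyhedral model with a polynomial-size description is faithful at all depths, in a dimension that is worst-case optimal up to a constant factor.

Our descriptions use auxiliary variables, and we give no polynomial bound on the number of vertices or facets. The counterexample vectors have a bit length that grows with the depth, so we claim no uniform numerical margin. We leave open whether polyhedral models can be strongly faithful for $\mathcal W_k$, and whether the coefficient $3$ in Theorem 18 can be lowered.

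## A Appendix

### A.1 Omitted proofs for Section 5

**Proof of Lemma 8.** Every edge $e\xrightarrow{r}e'$ has $(u_e,u_{e'})\in U_r$. This is immediate except for witness edges $e\xrightarrow{r}c_G$. For these, let $\exists s.F\in S$ with $r\sqsubseteq^*s$. If $u_G[F]=1$, the required inequality is trivial. Otherwise $\mathcal T\models\exists r.G\sqsubseteq\exists s.F$, so $u_e[\exists s.F]\le u_e[\exists r.G]=0$.

(1) We use induction on $F$. Names, $\top$, $\bot$ and conjunctions follow from the definitions of $\mathcal I$ and $U$. If $u_e[\exists s.F]=0$, then $e\xrightarrow{s}c_F$, and $c_F\in F^{\mathcal I}$ by induction. Conversely, if $e\xrightarrow{r}e'$ with $r\sqsubseteq^*s$ and $e'\in F^{\mathcal I}$, then $u_e[\exists s.F]\le u_{e'}[F]=0$. Each CI $F\sqsubseteq G$ in $\mathcal T$ now holds because $u_e[G]\le u_e[F]$. The RIs and assertions hold by construction.

(2) We prove both statements by induction on $C$. Only the case $C=\exists s.C'$ needs an argument. Suppose it is witnessed at $a$ by an edge labelled $r\sqsubseteq^*s$. For an ABox edge to $b$, induction gives $\mathcal O\models C'(b)$. For a witness edge to $c_G$, we have $\mathcal O\models(\exists r.G)(a)$, and induction gives $\mathcal T\models G\sqsubseteq C'$. In both cases $\mathcal O\models C(a)$. The element $c_F$ has only witness edges, and the same argument applies.

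(3) We use induction on the height of the tree of $C$. Top-level names hold at $u_C$ by definition. Top-level restrictions hold by (2), the free edges and induction. ∎

**Proof of Lemma 10.** (1) The map $\mu$ is a homomorphism from $\mathcal I$ to $\theta$, and homomorphisms preserve concepts.

(2) If $x[F]=0$, then $x$ is a convex combination of points $\mu(e)$ with $u_e[F]=0$. These lie in the convex set $\theta(F)$, by (1) and Lemma 8(1).

For the other inclusion, note that the linear constraints defining $U$ hold on $K$. Those defining $U_s$ hold on $\theta(s)$, because $U_r\subseteq U_s$ for $r\sqsubseteq^*s$. Induction on $F$ now gives $x[F]=0$ on $\theta(F)$. As in Lemma 8, it follows that $\theta\models\mathcal O$.

(3) We use induction on $C$. The cases $\top$, $\bot$ and $\sqcap$ are immediate. Any convex combination of points $\mu(e)$ that equals $x$ must use $\mu(c)$, which settles concept names. For $\exists s.C'$, take $y\in\theta(C')$ with $x\oplus y\in\theta(s)$. A convex combination representing $x\oplus y$ gives positive weight to some $(c,c')\in s^{\mathcal I}$. Then $c'\in\Delta_0$ and $y[c']>0$, so $c'\in C'^{\mathcal I}$ by induction.

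(4) For $C(a)$, apply (3) and Lemma 8(2). If $\mu(a)\oplus\mu(b)\in\theta(s)$, the coordinates of $a$ and $b$ force every pair in a representing combination to be $(a,b)$. So $r(a,b)\in\mathcal A$ for some $r\sqsubseteq^*s$. ∎

**Proof of Lemma 12.** If $X$ is convex, so is $\{\lambda x\mid x\in X,\ \lambda\ge1\}$. Sums of convex sets are convex. Hence $\eta$ is convex. We claim that
$$\eta(C)=\mathbb R^m\ \text{ if }C\text{ is trivial},\qquad\eta(C)=\theta(C)^\uparrow\ \text{ otherwise}.\tag{5}$$
For trivial $C$ we have $\theta(C)=K$, as $\theta\models\mathcal T$. So in both cases (5) implies $\eta(C)\cap K^\uparrow=\theta(C)^\uparrow$.

We prove (5) by induction. Names, $\top$ and $\bot$ are immediate. Conjunctions follow because $\uparrow$ commutes with intersection. Let $C=\exists r.C'$.

Suppose $C$ is trivial. Then $c_\top$ has an $r$-successor $c\in C'^{\mathcal I}$. Write any $z\in\mathbb R^m$ as $(\mu(c_\top)\oplus1)+\sum_j\sigma_j\varepsilon_j$, with $\sigma_j\ge0$ and signed unit vectors $\varepsilon_j$. Then $(1+\sum_j\sigma_j)(\mu(c)\oplus1)$ is an $r$-successor of $z$ in $\eta$, and it lies in $\theta(C')^\uparrow\subseteq\eta(C')$.

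Suppose $C$ is not trivial. The inclusion $\theta(C)^\uparrow\subseteq\eta(C)$ follows by choosing $0\in\Gamma_r$. Conversely, let $z\oplus z'\in\eta(r)$ with $z'\in\eta(C')$. By the definition of $\eta(r)$, we have $z'=\lambda'(y'\oplus1)$ with $y'\in K$ and $\lambda'\ge1$. By induction, $y'\in\theta(C')$. If a generator $\varepsilon\oplus\mu(c)\oplus1$ of $\Gamma_r$ had a positive coefficient, then $y'[c]>0$. Lemma 10(3) would give $c\in C'^{\mathcal I}$, hence $c_\top\in C^{\mathcal I}$, and $C$ would be trivial by Lemma 8(2). So the summand from $\Gamma_r$ is zero, and $z\in\theta(C)^\uparrow$. This proves (5).

Let $F\sqsubseteq G$ be in $\mathcal T$. If $G$ is trivial, it holds in $\eta$. Otherwise neither side is trivial, and it follows from $\theta(F)\subseteq\theta(G)$. For an RI $r\sqsubseteq s$ in $\mathcal T$, each summand of $\eta(r)$ is contained in the corresponding summand of $\eta(s)$. The assertions carry over from $\theta$. Thus $\eta\models\mathcal O$.

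By (5), $x\oplus1\in\eta(C)$ iff $x\in\theta(C)$, for $x\in K$. So false CIs and false queries $C(a)$ remain false. Finally, let $\eta(a)\oplus\eta(b)\in\eta(r)$. Every successor of $c_\top$ has the form $c_G$, and $\mu(b)[c_G]=0$. The summand from $\Gamma_r$ is therefore zero, and $\theta\models r(a,b)$. ∎

**Proof of Lemma 14.** If the CI is not deep, then $u_C[F]=1$ for a top-level conjunct $F\in S$ of $D$. By Lemmas 8(3) and 10, $\mu(u_C)\in\theta(C)\setminus\theta(D)$.

Suppose it is deep. The leaves of $R$ are pairwise incomparable in the tree of $D$. Choose one preimage of each. Since $\pi$ preserves the parent relation, these preimages are pairwise incomparable in the tree of $C$. A set of pairwise incomparable nodes of a tree is no larger than its set of leaves, which gives the first bound. Level $i$ of $R$ consists of nodes of depth $i+1$ in the tree of $D$ and is the image of nodes of depth $i$ in the tree of $C$. This gives the second bound. ∎

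**Proof of Lemma 15.** (1) As $r\sqsubseteq^*s_v$, an exit $(r,F)$ satisfies $\mathcal T\models D_v\sqsubseteq F$. By Lemma 10(2), $y[F]=0$, and so $u_{e'}[F]=0$.

(2) We have $y[c_G]>0$. Lemmas 10(3) and 8(2) give $\mathcal T\models G\sqsubseteq D_v$. The claim follows from $r\sqsubseteq^*s_v$. ∎

**Proof of Lemma 16.** For $t\in[0,1]$, the point $\gamma(t)$ is the convex combination of the vertices of $\mathsf{Tri}$ with coefficients $(1-t)^2$, $2t(1-t)$ and $t^2$. Together with $G_b\circ\gamma=\gamma\circ g_b$ for bits $b$, this gives the first statement.

For any real $t$, the values of $V_t$ at the vertices of $\mathsf{Tri}$ are
$$t^2,\qquad t(t-1),\qquad(t-1)^2.\tag{6}$$
For $t\in[0,1]$ they lie in $[-\frac14,1]$. Since $q'\in\mathsf{Tri}$, so does $V_t(q')$.

Next, let $b$ be a single bit and $t\in[0,1]$. We show that every $(q,\beta,q')\in\mathsf{Shift}$ satisfies
$$\rho^2V_{g_b(t)}(q)\ge V_t(q')+(k+2)|\beta-b|.\tag{7}$$
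Both sides are affine on $\mathsf{Shift}$, because $|\beta-b|$ is $\beta$ or $1-\beta$. So we may assume $\beta\in\{0,1\}$ and $q=G_\beta(q')$. For every real $\tau$,
$$\rho^2V_{g_\beta(\tau)}(G_\beta(q'))=V_\tau(q'),$$
since both sides are affine in $q'$ and agree on the parabola. If $\beta=b$, this is (7) with equality.

If $\beta\ne b$, then $g_b(t)=g_\beta(\tau)$ for $\tau=t+(b-\beta)(\rho-1)$. The numbers $\tau$ and $\tau-1$ have the same sign and absolute value at least $\rho-2=k+1$. By (6),
$$V_\tau(q')\ge(k+1)^2\ge k+3\ge V_t(q')+k+2.$$
This proves (7).

For a word $b$, apply (7) to $(q_{j-1},\beta_j,q_j)$ with the bit $b_j$ and the parameter $g_{b_{j+1}}\circ\dots\circ g_{b_N}(t)$. Multiply by $\rho^{2(N-j)}\ge1$ and sum over $j$. The intermediate terms cancel, and (4) follows. ∎

**Proof of Theorem 18.** Let $\theta$ be the hull of the tape frame and $\eta$ its extension. By Lemmas 10 and 12, $\eta$ is a model of $\mathcal O$ of the stated dimension, and it is strongly faithful for IQs.

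*Concept inclusions.* By Lemmas 12 and 14, it suffices to show that $\theta$ falsifies each deep CI $C\sqsubseteq D$ whose refutation $R$ has at most $k$ leaves.

Number the leaves of $R$ from left to right. Let $L_v$ be the interval of the leaves below or equal to $v$. The intervals on one level are pairwise disjoint. If $v$ has children in $R$, their intervals partition $L_v$.

Let $h$ be the last level of $R$. For $0\le i\le h$, define $b^i\in\{0,1\}^N$ by setting, for each $v$ on level $i$:

- $b^i[L_v,\mathsf{on}]=1$;
- $b^i[L_v,\mathsf{go}]=1$ iff $v$ has a child in $R$;
- $b^i[L_v,F]=1$ iff $\mathcal T\models F\sqsubseteq E_v$;
- $b^i[L_v,r,F]=1$ iff $(r,F)$ is an exit at $v$.

All other bits are $0$. Put $t_{h+1}=0$ and $t_i=g_{b^i}(t_{i+1})$. For a node $n$ of depth $i$ with $\pi(n)=v$, let
$$e_n=(L_v,\ \gamma(t_i),\ b^i,\ \gamma(t_{i+1}),\ u_{C_n}).$$

**Claim 1.** *Each $e_n$ is an extra element, and $e_n\in C_n^{\mathcal I}$.*

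The middle triple is in $\mathsf{Read}$ by Lemma 16. If $b^i[L_v,F]=1$, then (3) gives $\mathcal T\not\models C_n\sqsubseteq F$, so $u_{C_n}[F]=1$. Thus $e_n$ is an extra element.

For membership, use induction from the leaves. The top-level names of $C_n$ hold at $e_n$. Let $n'$ be an $r$-child of $n$, and recall (2). If $n'$ is harmless, there is an exit edge labelled $r$ from $e_n$ to $u_{C_{n'}}$, and Lemma 8(3) applies. Otherwise $\pi(n')$ is a child of $v$. Then there is a step edge labelled $r$ to $e_{n'}$, and induction applies. This proves Claim 1.

We separate $\mu(e_{n_0})$ from $\theta(D)$ by a linear function. Put $\kappa_i=\Lambda^{h+1-i}$ for $0\le i\le h+1$. Write $(x_{\ell0},x_{\ell1},x_{\ell2})$ for block $\ell$ of the last $3k$ coordinates of $x$. For $v$ on level $i$, define
$$\psi_v(x)=\sum_{\ell\in L_v}\Big(\kappa_i\big(x_{\ell2}-2t_ix_{\ell1}+t_i^2x_{\ell0}\big)-x_{\ell0}\Big).$$
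This function vanishes on the images of base and free elements. For $e=(L,q,\beta,q',u)$,
$$\psi_v(\mu(e))=\frac{|L\cap L_v|}{|L|}\big(\kappa_iV_{t_i}(q)-1\big).\tag{8}$$

**Claim 2.** *For every $v$ in $R$, we have $\psi_v\ge0$ on $\theta(E_v)$.*

We use induction from the leaves of $R$. Let $v$ be on level $i$. Let $\Psi$ be the sum of the $\psi_{v'}$ over the children $v'$ of $v$ in $R$, so that $\Psi=0$ for a leaf. Take $x\in\theta(E_v)$, with $y\in\theta(D_v)$ and supporting edges as in Lemma 15. Each $E_{v'}$ is a conjunct of $D_v$, so $\Psi(y)\ge0$ by induction. By linearity, it suffices to prove
$$\psi_v(\mu(e))\ge\Psi(\mu(e'))\tag{9}$$
for every supporting edge $e\xrightarrow{r}e'$.

If $e$ is not extra, or its interval is disjoint from $L_v$, then the same is true of $e'$. Both sides of (9) are then zero. So let $e=(L,q,\beta,q',u)$ with $L\cap L_v\ne\emptyset$, and abbreviate
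$$\kappa=\kappa_{i+1}\ge1,\qquad V'=V_{t_{i+1}}(q')\in[-\tfrac14,1],\qquad\delta=\|\beta-b^i\|_1.$$
Lemma 16 gives
$$\kappa_iV_{t_i}(q)\ge\kappa\big(V'+(k+2)\delta\big).\tag{10}$$
Moreover, $\Psi(\mu(e'))=w(\kappa V'-1)$ for some $w\in[0,1]$. Indeed, for a step edge to an element with interval $L'$, (8) gives $w=\sum_{v'}|L'\cap L_{v'}|/|L'|$. For other edges we take $w=0$.

*Case $\delta\ge1$.* By (10), $\kappa_iV_{t_i}(q)-1\ge\kappa(k+\frac74)-1\ge k\kappa$. The fraction in (8) is at least $1/k$. Hence $\psi_v(\mu(e))\ge\kappa\ge w(\kappa V'-1)$, which is (9).

*Case $\delta<1$.* Every entry of $\beta$ that equals $0$ or $1$ agrees with $b^i$. In particular, $b^i[L,\mathsf{on}]=1$, so $L$ is the interval of a node on level $i$. Since it meets $L_v$, it equals $L_v$. We examine the three kinds of edge that can leave $e$.

- A witness edge to $c_G$ has $\beta[L,\exists r.G]\le u[\exists r.G]=0$. So $\mathcal T\not\models\exists r.G\sqsubseteq E_v$, contrary to Lemma 15(2).
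- An exit edge has $\beta[L,r,F]=u_{e'}[F]=1$ for some $F$. So $(r,F)$ is an exit at $v$, contrary to Lemma 15(1).
- A step edge has $\beta[L,\mathsf{go}]=1$, so $v$ has children in $R$. Their intervals partition $L_v\supseteq L'$, and hence $w=1$. By (8) and (10), $\psi_v(\mu(e))\ge\kappa V'-1$, which is (9).

This proves Claim 2.

By Claim 1 and Lemma 10(1), $\mu(e_{n_0})\in\theta(C)$. By (8), $\psi_{v_0}(\mu(e_{n_0}))=-1$. Claim 2 therefore places this point outside $\theta(E_{v_0})\supseteq\theta(D)$.

*Role inclusions.* If $\eta\models r\sqsubseteq s$, then $\eta\models\exists r.Z\sqsubseteq\exists s.Z$. The argument above covers CIs that mention $Z$, so $\mathcal T$ entails this CI. Given a model of $\mathcal T$ and a pair in $r$, interpret $Z$ as the singleton containing the second component. The CI shows that the pair is in $s$. Hence $\mathcal T\models r\sqsubseteq s$.

*Linear description.* The systems for $U$ and $U_r$ are obtained by polynomially many entailment tests. The polytope $\mathsf{Shift}$ is the convex hull of six rational points of a unit cube. Using the convex coefficients as variables, $\mathsf{Read}$ is a projection of a system with $O(N)$ constraints.

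Group the elements of the tape frame into the single base elements, the free elements, and the extra elements with a given interval. Group the edges by the groups of their endpoints, their label, their kind and, for exit edges, the concept $F$. There are polynomially many groups. By Definitions 7 and 17, each is parametrized by a polynomial-size linear system with all variables in $[0,1]$. The map $\mu$ is affine on each group of elements, and membership in $A^{\mathcal I}$ adds the equation $u[A]=0$.

Thus each region of $\theta$ is the convex hull of polynomially many sets $\{T_jz+p_j\mid M_jz\le o_j\}$, where the systems include $0\le z\le1$. Following Balas [2], this hull equals
$$\Big\{\sum_j(T_jz_j+\lambda_jp_j)\ \Big|\ M_jz_j\le\lambda_jo_j,\ \ \lambda_j\ge0,\ \ \sum_j\lambda_j=1\Big\}.$$
Indeed, $\lambda_j=0$ forces $z_j=0$, and otherwise $z_j/\lambda_j$ solves the $j$-th system. Appending the constant coordinates to the affine maps and replacing the last equation by $\sum_j\lambda_j\ge1$ gives the scaled sets of Definition 11. The cone $\Gamma_r$ adds polynomially many nonnegative variables. Projections of polyhedra are polyhedra, so $\eta$ is polyhedral and has a linear description computable in polynomial time.

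*Bounded regions.* Suppose $\top$ does not occur in $\mathcal O$. Let $\theta'$ have the same regions and individuals as $\theta$, but the whole ambient space as its domain. By induction, $\theta'(C)\cap K=\theta(C)$ for all $C$, and $\theta'(C)=\theta(C)$ if $\top$ does not occur in $C$. So $\theta'$ is a model of $\mathcal O$ and falsifies every CI and IQ that $\theta$ falsifies. RIs are handled as above. The regions of $\theta'$ are polytopes, and it may replace $\eta$. ∎

**Proof of Theorem 19.** Let $\alpha$ range over the deep CIs with a side of width at most $k$. For each $\alpha$, Lemma 14 lets us choose a numbering $j$ of the nodes of its refutation by $1,\dots,k$ that is injective on every level. Choose pairwise distinct real numbers $t_{\alpha,i}$ for all $\alpha$ and $i\ge0$.

For $\alpha=(C\sqsubseteq D)$, take an extra element $(\alpha,n)$ with vector $u_{C_n}$ for each $n$ in the domain of its map $\pi$. For each $r$-child $n'$ of $n$, add an edge labelled $r$ from $(\alpha,n)$. Its target is the free element $u_{C_{n'}}$ if $n'$ is harmless, and $(\alpha,n')$ otherwise. By (2), this is a frame. As in Claim 1, $(\alpha,n)\in C_n^{\mathcal I}$. For $n$ of depth $i$, put
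$$\nu(\alpha,n)=\mathbf 1_{j(\pi(n))}\oplus\gamma(t_{\alpha,i})\in\mathbb R^{k+2},$$
where $\mathbf 1_j$ is the $j$-th unit vector of $\mathbb R^k$.

Fix $\alpha$. Write $(x_1,\dots,x_k,x',x'')$ for the last $k+2$ coordinates of $x$, and put
$$\chi_i(x)=x''-2t_{\alpha,i}\,x'+t_{\alpha,i}^2(x_1+\dots+x_k).$$
Then $\chi_i(\mu(e))\ge0$ for all $e$. Equality holds exactly when $e$ is base, free, or of the form $(\alpha,n)$ with $n$ of depth $i$.

We show, by induction from the leaves of $R$, that for $v$ on level $i$ no $x\in\theta(E_v)$ has both $\chi_i(x)=0$ and $x_{j(v)}>0$. Suppose some $x$ does, and take $y$ and the supporting edges as in Lemma 15. Their sources are base, free, or elements $(\alpha,n)$ of depth $i$. Their targets are therefore base, free, or elements $(\alpha,n')$ of depth $i+1$. Hence $\chi_{i+1}(y)=0$.

Since $x_{j(v)}>0$, some supporting edge starts in an element $(\alpha,n)$ with $\pi(n)=v$. It is not a witness edge, by Lemma 15(2) and (3). It does not come from a harmless child, by Lemma 15(1). So it ends in some $(\alpha,n')$, where $v'=\pi(n')$ is a child of $v$. For a leaf $v$ this is impossible. Otherwise $y\in\theta(E_{v'})$ and $y_{j(v')}>0$, contrary to the induction hypothesis.

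Applying this to $v_0$ gives $\mu(\alpha,n_0)\in\theta(C)\setminus\theta(D)$. By Lemmas 10, 12 and 14, the extension of $\theta$ is strongly faithful for IQs and for CIs with a side of width at most $k$. RIs follow as in Theorem 18. The dimension bound is that of Definition 11 with $d=k+2$. ∎

### A.2 Omitted proofs for Section 6

**Proof of Theorem 22.** (1) If $\bot$ occurs in $C$, then $\eta(C)$ is empty. Otherwise, introduce a vector of variables $x_n$ for each node $n$ of the tree of $C$, and fix the root vector to $x$. Require $x_n\in\eta(A)$ for each top-level name $A$ of $C_n$, and $x_n\oplus x_{n'}\in\eta(r)$ for each $r$-child $n'$. With fresh auxiliary variables for each condition, this is a linear system of polynomial size. It is feasible iff $x\in\eta(C)$, and feasibility of rational linear systems is decidable in polynomial time [8].

(2) By Theorem 18, the CI holds iff it is entailed, which is decidable in polynomial time. If it fails and is not deep, output $\mu(u_C)\oplus1$. If it is deep, compute $\pi$ and the words $b^i$ by polynomially many entailment tests, and output $\mu(e_{n_0})\oplus1$. The denominator of $t_0$ divides $\rho^{N(h+1)}$, so this vector has polynomial bit length. For the bounded variant, omit the last coordinate. ∎
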